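\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\HM}{\mathrm{HM}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Sharp Sample-size-independent Rates for Finite-sum Fixed-point Problems under Every Without-replacement Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an average of $n$ nonexpansive maps with a fixed point within distance $R$ of the starting point. Halpern's iteration reaches residual $\epsilon$ after $Q=2R/\epsilon$ evaluations of the average, and this number cannot be improved. It therefore spends $nQ$ component evaluations. So far, reducing the factor $n$ in the worst case has required random sampling.

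We show that the factor $n$ can be removed entirely without randomness. First, we give an anchored version of damped Finito that needs at most $Q+16n^2\log(1+\sqrt Q/n)$ component evaluations under every without-replacement order, including any fixed cyclic order. At high accuracy, one evaluation of a single component is thus worth as much as one evaluation of the whole average, with the same constant. Second, we prove that both terms are necessary: over all deterministic algorithms, with arbitrary adaptive sampling, the complexity is $Q-1+\Theta(n^2\log(1+\sqrt Q/n))$. No randomized algorithm can use fewer than $Q-1$ evaluations. Hence a cyclic order is asymptotically as good as any sampling rule when $n=o(\sqrt Q)$, and a deterministic rule can achieve $\cO(Q)$ only when $n=\cO(\sqrt Q)$.
\end{abstract}

\section{Introduction}
This paper concerns the finite-sum fixed-point problem
\begin{equation}\label{prob}
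\mbox{find } x\in\RR^d \mbox{ such that } x=\cT x,\qquad \cT=\frac1n\sum_{i=1}^n\cT_i,
\end{equation}
where each $\cT_i:\RR^d\to\RR^d$ is nonexpansive. The maps need not have a common fixed point. Problem \eqref{prob} contains composite finite-sum minimization. It also contains finite-sum inclusions, variational inequalities and games with cocoercive components, where no objective function is available (Sec.~\ref{sec:reform}). Given $x^0$ within distance $R$ of a solution, we want $\hat x$ with $\|\hat x-\cT\hat x\|\le\epsilon$. Throughout,
\[
Q:=2R/\epsilon .
\]

\begin{table}[t]
\caption{Component evaluations needed to reach residual $\epsilon$ in \eqref{prob}, with $Q=2R/\epsilon$.}
\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Sampling} & \textbf{Evaluations}\\ \midrule
Prox-DFinito \cite{huang} & cyclic, reshuffling & $\cO(nD^2/\epsilon^2)$, with $D\ge R$ (Sec.~\ref{sec:compare})\\
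Halpern iteration \cite{lieder,kim} & full batch & $nQ$\\
Variance-reduced Halpern \cite{cai} & independent & $\tilde\cO(n+\sqrt n\,Q)$\\
Regularized SAGA/SVRG$^\dagger$ & independent & $\cO((n+Q)\log Q)$\\ \midrule
A-DFinito (Theorem \ref{thm:upper}) & any without replacement & $Q+16n^2\log(1+\sqrt Q/n)$\\
Lower bound (Theorem \ref{thm:main}) & any deterministic & $Q-1+\Omega(n^2\log(1+\sqrt Q/n))$\\
Lower bound (Proposition \ref{prop:rand}) & any randomized & $Q-1$\\ \bottomrule
\multicolumn{3}{l}{\footnotesize $^\dagger$The linear rates of \cite{beznosikov}, applied after Tikhonov regularization.}
\end{tabular}
\end{table}

Incremental methods evaluate one $\cT_i$ at a time. In practice they usually visit every component once per epoch, in a fixed or reshuffled order. Their best guarantees, however, are for independent sampling, where variance reduction separates the sample size $n$ from the accuracy parameter $Q$.

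Huang, Yuan, Mao and Yin \cite{huang} asked whether a without-replacement order can do the same. They analyzed a damped Finito method, Prox-DFinito, as a nonexpansive fixed-point recursion. They obtained a sample-size-independent bound for a specially chosen cyclic order on highly heterogeneous data, and left the general case open. For problem \eqref{prob}, we know of no earlier deterministic bound of smaller order than the $nQ$ of full-batch Halpern iteration.

There is a reason to expect that none exists. For smooth convex minimization, deterministic access to the components gains only a constant factor over the best full-batch method \cite{woodworth}. We show that fixed-point problems behave differently.

\subsection{Main results}
\begin{itemize}
\item We develop A-DFinito, a single-loop method with one component evaluation and $\cO(d)$ further work per iteration. Under \emph{every} without-replacement order it needs at most
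\[
Q+\min\big\{\pi n\sqrt Q,\ 16n^2\log(1+\sqrt Q/n)\big\}
\]
evaluations. No assumption on data heterogeneity is made. This improves on Halpern iteration by a factor of order $\min\{n,\sqrt Q\}$.
\item We determine the deterministic complexity of \eqref{prob}, with the exact leading term and the order of the second term, uniformly in $n\ge2$ and $Q\ge288$. It is
\[
Q-1+\Theta\big(n^2\log(1+\sqrt Q/n)\big).
\]
The lower bound allows the algorithm to choose every index adaptively. Randomized algorithms also need $Q-1$ evaluations. So when $Q/n^2\to\infty$, neither random sampling nor a designed order can gain even a constant factor over an arbitrary cyclic order in the worst case.
\end{itemize}

\subsection{Other related works}
For $n=1$, the bound $2R/(N+1)$ after $N$ steps of Halpern's iteration \cite{halpern} is due to Lieder \cite{lieder} and, in an equivalent form, Kim \cite{kim}. Park and Ryu \cite{park} proved that it is exactly optimal among deterministic methods. Yoon, Kim, Suh and Ryu \cite{yoon} found a second optimal method, whose proof compares every iterate with the last one. Our upper bound uses that comparison.

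The table of component outputs comes from Finito/MISO \cite{defazio,mairal}, and its damping from \cite{huang}. Cyclic Finito is known to improve on gradient descent by a constant factor \cite{mokhtari}. Randomized methods for finite-sum inclusions are studied in \cite{beznosikov,cai}. A recent lower bound for finite-sum monotone inclusions \cite{zhou} does not carry over to cocoercive operators with the same constant, as is noted there.

Our lower bounds use the resisting oracle of \cite{nemirovski}, the signed cyclic shift of \cite{park}, and the idea from \cite{woodworth} of hiding part of the instance in components that were not recently queried. The new ingredients are the harmonic-mean weights of Sec.~\ref{sec:hm} and the construction in Appendix \ref{app:block}, which adds the cost of the finite sum on top of the exact one-map bound.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\log$ for the natural logarithm. For a nonnegative vector $\mu$, $\AM(\mu)$ and $\HM(\mu)$ are the arithmetic and harmonic means of its entries. We set $\HM(\mu)=0$ if an entry is zero.

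\textbf{Without-replacement orders.} Epoch $k\ge1$ consists of iterations $(k-1)n+1,\dots,kn$. An order $(i_t)$ is without replacement if the indices in each epoch form a permutation of $[n]$. The permutations may be fixed, random, or chosen adaptively by an adversary. This includes cyclic sampling, shuffling-once and random reshuffling.

\section{Damped Finito with Anchoring}

\subsection{Fixed-point reformulation}\label{sec:reform}
Consider $0\in A(u)+B(u)$ with $B=\frac1n\sum_iB_i$, where $A$ is maximal monotone and each $B_i$ is $1/L$-cocoercive. The problem of \cite{huang} is the case $A=\partial r$, $B_i=\nabla f_i$, with $f_i$ convex and $L$-smooth. Let $\alpha=2/L$ and $J=(I+\alpha A)^{-1}$. The maps
\[
\cT_i=(I-\alpha B_i)\circ J
\]
are nonexpansive, and each solution $u^\star$ gives a fixed point $x^\star=u^\star-\alpha B(u^\star)$ of $\cT$. For $u=Jx$ we have $x-\cT x=x-u+\alpha B(u)\in\alpha(A+B)(u)$, so
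\begin{equation}\label{eq:incl}
\mathrm{dist}\big(0,(A+B)(u)\big)\le \tfrac L2\|x-\cT x\|.
\end{equation}
When $A=0$, every family of nonexpansive maps arises in this way. Our lower bounds therefore apply to cocoercive equations as well.

\subsection{A harmonic-mean measure of staleness}\label{sec:hm}
Fix $Q>1$ and let $\omega=1/Q$. Each component carries a \emph{level} in $[0,1)$, which records how much weight its table entry has accumulated. The level rises from $s_{k-1}$ to $s_k$ when the component is visited in epoch $k$. To choose the levels, put
\[
e(a,b)=\frac{b-a}{n}+\frac{(b-a)^2}{b}+\frac{(b-a)^2}{1-a},\qquad 0\le a<b\le1 .
\]
This function is continuous and increasing in $b$, and tends to $0$ as $b\downarrow a$.

\begin{definition}\label{def:levels}
Let $s_0=0$. While $e(s_k,1)>\omega$, let $s_{k+1}\in(s_k,1)$ solve $e(s_k,s_{k+1})=\omega$. Let $K$ be the first index with $e(s_K,1)\le\omega$, and let $N=nK$. For $0\le t\le N$, set $\mu_i^t=s_k$ if $i$ occurs $k$ times among $i_1,\dots,i_t$, and define
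\[
p_t=1-\HM(\mu^t),\qquad q_t=\HM(\one-\mu^t),\qquad q_{N+1}=0 .
\]
\end{definition}

Lemma \ref{lem:count} shows that $K$ is finite. The numbers $p_t$ and $q_t$ are the same for all without-replacement orders, so they can be computed in advance.

The accuracy of the method will be governed by $\max_t(p_t-q_{t+1})$. For $t<N$,
\begin{equation}\label{eq:split}
p_t-q_{t+1}=\big[\AM(\mu^{t+1})-\AM(\mu^t)\big]+(\AM-\HM)(\mu^t)+(\AM-\HM)(\one-\mu^{t+1}).
\end{equation}
This identity explains the rate. The first term is $(s_k-s_{k-1})/n$, so it is $n$ times smaller than the progress made in an epoch. The other two terms are the price of an unevenly updated table, and they are only of second order in $s_k-s_{k-1}$.

\subsection{The algorithm}
Algorithm \ref{alg} keeps a damped Finito table $z_1,\dots,z_n$. It pulls the table mean towards the anchor $x^0$, which gives $\zeta^t$. The next query lies on the line through $\zeta^t$ and a running average $y^t$ of the past queries. Like Finito, the method stores $\cO(n)$ vectors.

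\begin{algorithm}[h]
\caption{A-DFinito}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0$ and $Q>1$; take $\omega,s_k,N,p_t,q_t$ from Sec.~\ref{sec:hm};
\STATE $y^0=\bar z^0=z_1^0=\dots=z_n^0=x^0$, and $\theta_k=\frac{s_k-s_{k-1}}{s_k(1-s_{k-1})}$;
\FOR{$t=0,1,\dots,N$}
\STATE $\zeta^t=p_tx^0+(1-p_t)\bar z^t$; \hfill $\triangleright$ anchoring
\STATE $\rho^t=(y^t-\zeta^t)/(\omega+q_t-p_t)$;
\STATE $x^{t+1}=y^t-q_t\rho^t$ and $y^{t+1}=y^t-(q_t-q_{t+1})\rho^t$;
\STATE \textbf{if} $t=N$ \textbf{return} $\hat x=x^{N+1}$;
\STATE let $i=i_{t+1}$ and $k=\lceil (t+1)/n\rceil$;
\STATE $z_i^{t+1}=(1-\theta_k)z_i^t+\theta_k\cT_ix^{t+1}$, other entries unchanged; \hfill $\triangleright$ damping
\STATE $\bar z^{t+1}=\bar z^t+(z_i^{t+1}-z_i^t)/n$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{The rate under an arbitrary order}
\begin{assumption}\label{asp}
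Each $\cT_i$ is nonexpansive, and $\cT$ has a fixed point $x^\star$ with $\|x^0-x^\star\|\le R$.
\end{assumption}

The first two lemmas concern only the scalar parameters (see proofs in Appendix \ref{app:scalar}).

\begin{lemma}\label{lem:count}
$K\le Q/n+\min\{\pi\sqrt Q,\ 16n\log(1+\sqrt Q/n)\}$.
\end{lemma}

\begin{lemma}\label{lem:gauge}
For $0\le t\le N$ we have $p_t>0$, $q_t>q_{t+1}$ and $p_t-q_{t+1}\le\omega$. In particular $\omega+q_t-p_t>0$, so Algorithm \ref{alg} is well defined.
\end{lemma}

The next lemma is the core of the analysis. It says that applying $\cT$ to the output moves it away from $x^0$ by an amount proportional to the squared residual.

\begin{lemma}\label{lem:key}
If each $\cT_i$ is nonexpansive, then under every without-replacement order (see proof in Appendix \ref{app:key})
\[
\|\cT\hat x-x^0\|^2-\|\hat x-x^0\|^2\ \ge\ Q\,\|\hat x-\cT\hat x\|^2 .
\]
\end{lemma}

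Nonexpansiveness at $x^\star$ bounds the left side by $2R\|\hat x-\cT\hat x\|$, and the rate follows.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{asp} and every without-replacement order, Algorithm \ref{alg} returns $\hat x$ with $\|\hat x-\cT\hat x\|\le 2R/Q$ after
\[
N\le Q+\min\big\{\pi n\sqrt Q,\ 16n^2\log(1+\sqrt Q/n)\big\}
\]
component evaluations (see proof in Appendix \ref{app:upper}).
\end{theorem}

\begin{remark}
For random orders the bound holds for every realization. For the inclusion of Sec.~\ref{sec:reform}, inequality \eqref{eq:incl} gives $\mathrm{dist}(0,(A+B)(J\hat x))\le LR/Q$.
\end{remark}

\subsection{Comparison with the existing results}\label{sec:compare}

\textbf{Comparison with Prox-DFinito.} In our metric, Theorem 1 of \cite{huang} gives $\cO(nD^2/\epsilon^2)$ evaluations for a cyclic order $\sigma$, where
\[
D^2=\frac{1+\log n}{n}\sum_{j=1}^n\frac jn\,\|z^0_{\sigma(j)}-\cT_{\sigma(j)}x^\star\|^2 .
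\]
By Cauchy--Schwarz, $D\ge\|\bar z^0-x^\star\|$, which plays the role of $R$. In the heterogeneous scenario of \cite{huang}, the factor $n$ disappears because $D^2=\cO(n^{-1}\log n)$. The initial distance is then at least as small. Theorem \ref{thm:upper} removes the factor $n$ at a fixed ratio $R/\epsilon$, for all data and all orders.

\textbf{Comparison with independent sampling.} For $Q\ge n^2$, Theorem \ref{thm:upper} gives at most $(1+\pi)Q$ evaluations. This is of smaller order than the randomized upper bounds in Table \ref{tab}. When $Q$ is much smaller than $n^2$, the bound $\cO((n+Q)\log Q)$ is better than ours. Theorem \ref{thm:main} shows that every deterministic method shares this limitation.

\textbf{Assumption scope.} Like the convex analysis in \cite{huang}, ours uses only nonexpansiveness. If the components are known to be gradients, momentum methods exploit further structure and reach a small gradient in $\tilde\cO(\sqrt Q)$ full passes \cite{nesterov}. We do not improve on them for that subclass. Our optimality claims concern problem \eqref{prob} and cocoercive inclusions.

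\section{Optimality among All Sampling Rules}
An algorithm may now choose each pair $(i_t,x^t)$, and its output $\hat x$, as arbitrary functions of the earlier answers $\cT_{i_\tau}x^\tau$. It need not sample without replacement, and its memory is unlimited.

\begin{definition}
$N^\star(n,Q)$ is the least $N$ such that, in every dimension, some deterministic algorithm with at most $N$ evaluations reaches residual at most $2R/Q$ on all instances satisfying Assumption \ref{asp}.
\end{definition}

\subsection{Deterministic sampling}
The first bound adapts the construction of \cite{woodworth} to the residual. It is tight when $Q\le n^2$.

\begin{proposition}\label{prop:rounds}
For $n\ge2$ we have $N^\star(n,Q)\ge\frac n3\big(\sqrt{Q/8}-3\big)$ (see proof in Appendix \ref{app:rounds}).
\end{proposition}

For $Q\ge n^2$, taking the larger of this bound and the one-map bound $Q-1$ says nothing about the second term. We need a single instance in which the two costs add.

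\begin{proposition}\label{prop:block}
Let $N\ge n\ge2$ and $d\ge2N+2$. For every deterministic algorithm with $N$ evaluations, there are affine maps satisfying Assumption \ref{asp} for which (see proof in Appendix \ref{app:block})
\[
\|\hat x-\cT\hat x\|\ \ge\ \frac{2R}{N+1-\frac{n^2}{480}\log\big(1+\frac{N}{3n^2}\big)} .
\]
\end{proposition}

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $Q\ge288$ (see proof in Appendix \ref{app:main}),
\[
Q-1+10^{-5}\,n^2\log\Big(1+\frac{\sqrt Q}{n}\Big)\ \le\ N^\star(n,Q)\ \le\ Q+16\,n^2\log\Big(1+\frac{\sqrt Q}{n}\Big).
\]
The upper bound is attained under every without-replacement order.
\end{theorem}

We have not optimized the constants in the second term. As $Q\to\infty$, the theorem gives $N^\star=\cO(Q)$ if and only if $n=\cO(\sqrt Q)$, and $N^\star/Q\to1$ if and only if $n=o(\sqrt Q)$.

\begin{remark}\label{rem:avg}
It matters that each component is nonexpansive. If $\cT$ is nonexpansive but the $\cT_i$ are only $2$-Lipschitz, deterministic algorithms need at least $\frac n3(Q/2-3)$ evaluations (Appendix \ref{app:rounds}). Full-batch Halpern iteration is then optimal up to a constant.
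\end{remark}

\subsection{Random sampling cannot improve the leading term}
A standard random rotation argument extends the one-map bound of \cite{park} to randomized algorithms.

\begin{proposition}\label{prop:rand}
Let $N<Q-1$ and $\delta>0$. For all sufficiently large $d$ and every randomized algorithm with at most $N$ evaluations, there is an instance satisfying Assumption \ref{asp} on which $\|\hat x-\cT\hat x\|\le2R/Q$ has probability at most $\delta$ (see proof in Appendix \ref{app:rand}).
\end{proposition}

\section{Conclusion and Discussion}
For averages of nonexpansive maps, the worst-case cost of the finite-sum structure is additive, and it is of order $n^2\log(1+\sqrt Q/n)$ for deterministic methods. Sample-size independence therefore needs neither randomness, heterogeneity nor a special order. It holds exactly when $Q$ is at least of order $n^2$. Our method needs $Q$ in advance and stores $\cO(n)$ vectors. We do not know whether either requirement can be dropped without changing the rate. The sharp constant of the second term also remains open.

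\begin{thebibliography}{99}\small
\bibitem{beznosikov} A.~Beznosikov, E.~Gorbunov, H.~Berard, and N.~Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. In \emph{AISTATS}, 2023.
\bibitem{cai} X.~Cai, A.~Alacaoglu, and J.~Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. In \emph{ICLR}, 2024.
\bibitem{defazio} A.~Defazio, T.~Caetano, and J.~Domke. Finito: A faster, permutable incremental gradient method for big data problems. In \emph{ICML}, 2014.
\bibitem{halpern} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.
\bibitem{huang} X.~Huang, K.~Yuan, X.~Mao, and W.~Yin. Improved analysis and rates for variance reduction under without-replacement sampling orders. In \emph{NeurIPS}, 2021. arXiv:2104.12112.
\bibitem{kim} D.~Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.}, 190:57--87, 2021.
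\bibitem{lieder} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15:405--418, 2021.
\bibitem{mairal} J.~Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.}, 25(2):829--855, 2015.
\bibitem{mokhtari} A.~Mokhtari, M.~G\"urb\"uzbalaban, and A.~Ribeiro. Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate. \emph{SIAM J. Optim.}, 28(2):1420--1447, 2018.
\bibitem{nemirovski} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. How to make the gradients small. \emph{Optima}, 88:10--11, 2012.
\bibitem{park} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{ICML}, 2022.
\bibitem{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
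\bibitem{yoon} T.~Yoon, J.~Kim, J.~J. Suh, and E.~K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. In \emph{ICML}, 2024.
\bibitem{zhou} Q.~Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
\end{thebibliography}

\appendix

\section{The Upper Bound}

\subsection{Proofs of Lemmas \ref{lem:count} and \ref{lem:gauge}}\label{app:scalar}
\begin{proof}[Proof of Lemma \ref{lem:count}]
Consider one step from $a=s_{k-1}$ to $b=s_k$. Put $\delta=b-a$ and $u=\frac1b+\frac1{1-a}$. The equation $\delta/n+u\delta^2=1/Q$ gives $\delta\le n/Q$ and $\delta\le(uQ)^{-1/2}$. Hence
\[
1=\frac{Q\delta}{n}+Qu\delta^2\le\delta\Big(\frac Qn+\min\{nu,\sqrt{Qu}\}\Big).
\]
For every $s\in(a,b)$ we have $u\le\frac1s+\frac1{1-s}=\frac1{s(1-s)}$. The intervals $(s_{k-1},s_k)$ are disjoint, so the number of steps is at most
\[
\frac Qn+\int_0^1\min\Big\{\frac{n}{s(1-s)},\sqrt{\frac{Q}{s(1-s)}}\Big\}\,ds .
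\]
The second entry of the minimum integrates to $\pi\sqrt Q$. For the other bound, use symmetry about $1/2$, the inequality $s(1-s)\ge s/2$ on $[0,1/2]$, and the substitution $s=v^2/2$. Since a minimum is at most the harmonic mean, the integral is at most
\[
2\int_0^1\min\Big\{\frac{4n}{v},2\sqrt Q\Big\}dv\le\int_0^1\frac{16n\,dv}{v+2n/\sqrt Q}=16n\log\Big(1+\frac{\sqrt Q}{2n}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauge}]
All levels are below $1$, and each iteration strictly raises one of them. This gives $p_t>0$ and $q_t>q_{t+1}$.

Suppose a fraction $\phi$ of the entries of a vector equal $b$ and the others equal $a$, where $0<a<b$. Then
\[
\AM-\HM=\frac{\phi(1-\phi)(b-a)^2}{\phi a+(1-\phi)b}\le\frac{(b-a)^2}{b}.
\]
The final bound also holds for $a=0$, because $\AM\le b$.

Let $t<N$ and $k=\lceil(t+1)/n\rceil$. The entries of $\mu^t$ and $\mu^{t+1}$ lie in $\{s_{k-1},s_k\}$. Applying the bound to $\mu^t$ and to $\one-\mu^{t+1}$ in \eqref{eq:split} gives $p_t-q_{t+1}\le e(s_{k-1},s_k)=\omega$. Finally, $p_N-q_{N+1}=1-s_K\le e(s_K,1)\le\omega$.
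\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
\begin{proof}
\textbf{Weights.} Let $\lambda_k=s_k/(1-s_k)$. Give each iteration $\tau$ of epoch $k$ the weight $w_\tau=(\lambda_k-\lambda_{k-1})/n>0$, and write $o^\tau=\cT_{i_\tau}x^\tau$. The total weight of component $i$ at time $t$ is
\[
\Lambda_i^t=\sum_{\tau\le t,\ i_\tau=i}w_\tau=\frac{\mu_i^t}{n(1-\mu_i^t)} .
\]
We have $\theta_k=1-\lambda_{k-1}/\lambda_k$. So whenever $\Lambda_i^t>0$, the entry $z_i^t$ is the $w$-weighted mean of the answers of component $i$ up to time $t$. Let $H_t=n^2/\sum_i(1/\Lambda_i^t)$, with $H_t=0$ if some $\Lambda_i^t=0$. Definition \ref{def:levels} gives
\begin{equation}\label{eq:pq}
1+H_t=\frac1{p_t},\qquad 1+\sum_{\tau=1}^tw_\tau=\frac1{q_t}.
\end{equation}

\textbf{Two quadratics.} For $0\le t\le N$ define
\begin{align*}
W_t(c)&=\|c-x^0\|^2+\min\Big\{\sum_{\tau=1}^tw_\tau\|o^\tau-c_{i_\tau}\|^2:\ \frac1n\sum_{i=1}^nc_i=c\Big\},\\
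X_t(u)&=\|u-x^0\|^2+\sum_{\tau=1}^tw_\tau\|x^\tau-u\|^2 .
\end{align*}
The sum inside $W_t$ equals a constant plus $\sum_i\Lambda_i^t\|c_i-z_i^t\|^2$. The constrained minimum of the latter is $H_t\|c-\bar z^t\|^2$. By \eqref{eq:pq}, there is therefore a constant $A_t$ with
\begin{equation}\label{eq:W}
W_t(c)=A_t+\|c-\zeta^t\|^2/p_t .
\end{equation}
Let $C_0=0$ and $C_{t+1}=C_t+(q_t-q_{t+1})\|\rho^t\|^2$ for $0\le t\le N$. For $t<N$ we have $w_{t+1}=1/q_{t+1}-1/q_t$ and $x^{t+1}=y^t-q_t\rho^t$. Completing the square gives
\[
\frac{\|u-y^t\|^2}{q_t}+w_{t+1}\|u-x^{t+1}\|^2=\frac{\|u-y^{t+1}\|^2}{q_{t+1}}+(q_t-q_{t+1})\|\rho^t\|^2 .
\]
Thus $X_t(u)=C_t+\|u-y^t\|^2/q_t$ for $t\le N$. Since $q_{N+1}=0$, it follows that
\begin{equation}\label{eq:end}
y^{N+1}=\hat x,\qquad C_{N+1}=C_N+q_N\|\rho^N\|^2=X_N(\hat x).
\end{equation}

\textbf{Induction.} We claim that for $0\le t\le N$ and all $c$,
\begin{align}
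W_t(c)&\ge C_t+\frac{\|c-y^t\|^2}{q_t+\omega},\label{eq:inv1}\\
W_t(c)&\ge C_{t+1}+\frac{\|c-y^{t+1}\|^2}{q_{t+1}+\omega}.\label{eq:inv2}
\end{align}
Inequality \eqref{eq:inv1} holds at $t=0$, because $q_0=1$ and $y^0=x^0$. Since $W_{t+1}\ge W_t$, inequality \eqref{eq:inv2} at $t<N$ implies \eqref{eq:inv1} at $t+1$. It remains to derive \eqref{eq:inv2} from \eqref{eq:inv1}.

Put $\Delta=\omega+q_t-p_t$ and $\Delta'=\omega+q_{t+1}-p_t$. Lemma \ref{lem:gauge} gives $\Delta'\ge0$. The updates give $y^t-\zeta^t=\Delta\rho^t$ and $y^{t+1}-\zeta^t=\Delta'\rho^t$. Take $c=\zeta^t-p_t\rho^t$ in \eqref{eq:inv1}. Then $c-y^t=-(q_t+\omega)\rho^t$, so \eqref{eq:W} yields
\[
A_t\ge C_t+\Delta\|\rho^t\|^2=C_{t+1}+\Delta'\|\rho^t\|^2 .
\]
For arbitrary $c$, Cauchy--Schwarz now gives
\[
W_t(c)-C_{t+1}\ge\frac{\|c-\zeta^t\|^2}{p_t}+\Delta'\|\rho^t\|^2\ge\frac{\|c-\zeta^t-\Delta'\rho^t\|^2}{p_t+\Delta'}=\frac{\|c-y^{t+1}\|^2}{q_{t+1}+\omega}.
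\]
This is \eqref{eq:inv2}.

\textbf{Conclusion.} By \eqref{eq:end} and \eqref{eq:inv2} at $t=N$,
\[
W_N(\cT\hat x)-X_N(\hat x)\ge Q\|\cT\hat x-\hat x\|^2 .
\]
The choice $c_i=\cT_i\hat x$ is feasible in the definition of $W_N(\cT\hat x)$. Nonexpansiveness gives $\|o^\tau-\cT_{i_\tau}\hat x\|\le\|x^\tau-\hat x\|$ for every $\tau$. Hence the left side is at most $\|\cT\hat x-x^0\|^2-\|\hat x-x^0\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Since $\|\cT\hat x-x^\star\|\le\|\hat x-x^\star\|$,
\begin{align*}
\|\cT\hat x-x^0\|^2-\|\hat x-x^0\|^2
&=\|\cT\hat x-x^\star\|^2-\|\hat x-x^\star\|^2+2\langle\cT\hat x-\hat x,x^\star-x^0\rangle\\
&\le2R\|\hat x-\cT\hat x\| .
\end{align*}
Lemma \ref{lem:key} then gives $\|\hat x-\cT\hat x\|\le2R/Q$. Lemma \ref{lem:count} bounds $N=nK$.
\end{proof}

\section{The Lower Bounds}
By translation we take $x^0=0$. By adding unused queries we assume that the algorithm makes exactly $N$ of them, and we write $x^{N+1}=\hat x$. Let $\vartheta=\lceil n/2\rceil/n\in[1/2,1]$. Other symbols are local to each proof.

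\subsection{Proofs of Proposition \ref{prop:rounds} and Remark \ref{rem:avg}}\label{app:rounds}
\begin{proof}
Split the queries into $J$ consecutive rounds of at most $\lfloor n/2\rfloor$ queries, with $J\le3N/n+1$. Fix a unit vector $v_0$. At the end of round $j$, choose
\begin{itemize}
\item a set $S_j$ of $\lceil n/2\rceil$ components not queried in that round, and
\item a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to all queries so far.
\end{itemize}
After the output is given, choose $v_{J+1}$ in the same way and also orthogonal to $\hat x$. Put $v_{J+2}=0$, and let $S_{J+1},S_{J+2}$ be any sets of size $\lceil n/2\rceil$. Define
\[
\cT_ix=x+\frac{\vartheta\gamma}{2}v_0-\frac12\sum_{j\in[J+2]:\ i\in S_j}\langle v_{j-1}-v_j,x\rangle(v_{j-1}-v_j),\qquad\gamma=\frac{R}{(J+2)^{3/2}} .
\]
For a query in round $j$, term $j$ is absent and all later terms vanish. The answer thus depends only on choices already made, and the construction is consistent.

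The sum defines a symmetric matrix with spectrum in $[0,4]$, so $\cT_i$ is nonexpansive. The point $\gamma\sum_{j=0}^{J+1}(J+2-j)v_j$ is fixed by $\cT$ and has norm at most $R$. For $w=\sum_{j=0}^{J+1}v_j$,
\[
\langle w,\cT\hat x-\hat x\rangle=\tfrac\vartheta2\big(\gamma-\langle v_{J+1},\hat x\rangle\big)\ge\gamma/4 .
\]
The residual is therefore at least $R/(4(J+2)^2)$. If it is at most $2R/Q$, then $J+2\ge\sqrt{Q/8}$. This proves the proposition.

For Remark \ref{rem:avg}, use the same choices with
\[
\cT_ix=\gamma v_0+\frac1\vartheta\sum_{j\in[J+1]:\ i\in S_j}\langle v_{j-1},x\rangle v_j,\qquad\gamma=\frac R{\sqrt{J+2}} .
\]
Each $\cT_i$ is $2$-Lipschitz. Their average is nonexpansive and fixes $\gamma w$, which has norm $R$. Now $\langle w,\cT\hat x-\hat x\rangle=\gamma$, so the residual is at least $R/(J+2)$. This forces $J+2\ge Q/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:block}}\label{app:block}
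The hard instance for one map is $\xi\mapsto(2-\xi_{N+1},\xi_1,\dots,\xi_N)$ on $\RR^{N+1}$, with fixed point $\one$ \cite{park}. We modify it in the components that are not being queried. The modification keeps the residual bound and shortens the fixed point.

\begin{proof}
\textbf{Step 1: a family of linear maps.} Let $\ell=\lfloor n/2\rfloor+1$, so that $\max\{2,n/2\}\le\ell\le n$. Let $J=\lfloor N/\ell\rfloor$, and let $I_r=\{(r-1)\ell+1,\dots,r\ell\}$ for $r\in[J]$.

Call a linear map on $\RR^{\ell+1}$ \emph{admissible} if it is nonexpansive and preserves the sum of the coordinates. Given admissible $M_1,\dots,M_J$, define $U\xi$ for $\xi\in\RR^{N+1}$ by a sweep from right to left with a scalar carry $\sigma$:
\begin{enumerate}
\item Set $\sigma=-\xi_{N+1}$, and set $(U\xi)_{t+1}=\xi_t$ for $J\ell<t\le N$.
\item For $r=J,\dots,1$, apply $M_r$ to $(\xi_{I_r},\sigma)$. The first $\ell$ outputs form $(U\xi)_{I_r+1}$, and the last output is the new $\sigma$.
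\item Set $(U\xi)_1=\sigma$.
\end{enumerate}
Then $U$ is nonexpansive and
\begin{equation}\label{eq:sum}
\langle\one,U\xi-\xi\rangle=-2\xi_{N+1}.
\end{equation}

\textbf{Step 2: the intended fixed point.} For $r\in[J]$ put
\[
g_r=\frac1{10(r+\ell)},\qquad \eta_r=\frac{\ell g_r^2}{2},\qquad h_r=1+\sum_{r'=r}^J\eta_{r'},
\]
and let $h_{J+1}=1$. Let $a_{r,j}=h_r-g_r\min\{j,\ell-j\}$ for $0\le j\le\ell$. Define $\xi^\star$ by $\xi^\star_{I_r}=(a_{r,0},\dots,a_{r,\ell-1})$ and $\xi^\star_t=1$ for $t>J\ell$.

We have $0\le h_r-1\le\ell/(200(r+\ell-1))\le\ell g_r/10$, and hence $|a_{r,j}-1|\le\ell g_r/2$. Also $\sum_{j<\ell}\min\{j,\ell-j\}=\lfloor\ell^2/4\rfloor\ge\ell^2/5$ and $\ell g_r\le1/10$. Writing $a^2-1=2(a-1)+(a-1)^2$, we obtain
\[
\sum_{j<\ell}(a_{r,j}^2-1)\le2\Big(\frac{\ell^2g_r}{10}-\frac{\ell^2g_r}{5}\Big)+\frac{\ell^3g_r^2}{4}\le-\frac{\ell^2g_r}{6}.
\]
Since $N\ge\ell$, we have $J\ge N/(2\ell)$, and so
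\[
\sum_{r=1}^J\frac1{r+\ell}\ge\log\Big(1+\frac J{\ell+1}\Big)\ge\log\Big(1+\frac N{3n^2}\Big).
\]
Consequently
\begin{equation}\label{eq:short}
\|\xi^\star\|^2\le N+1-G,\qquad G:=\frac{n^2}{240}\log\Big(1+\frac N{3n^2}\Big).
\end{equation}

\textbf{Step 3: two admissible maps for each block.} Fix $r$ and drop it from the notation. Let $\delta_j=a_{j+1}-a_j$ and define
\begin{align*}
b&=(a_0,\dots,a_{\ell-2},\,a_{\ell-1},\,h-\eta-2),\\
b^0&=(a_0,\dots,a_{\ell-2},\,a_{\ell-1}-\eta,\,h-2),\\
b^1&=b^0+\vartheta^{-1}(\delta_0,\dots,\delta_{\ell-1},0).
\end{align*}
These vectors have the same coordinate sum, because $a_0=a_\ell=h$.

Let $M^0$ fix the first $\ell-1$ coordinates and act on the last two by
\[
(u,\sigma)\mapsto\big(u-\lambda(u-\sigma),\ \sigma+\lambda(u-\sigma)\big),\qquad\lambda=\frac{\eta}{2+\eta-g}\in[0,1].
\]
This map is admissible. Since $a_{\ell-1}=h-g$, it satisfies $M^0b=b^0$.

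Next we show that $\|b^1\|\le\|b\|$. Let $\tilde b=b+\vartheta^{-1}(\delta_0,\dots,\delta_{\ell-1},0)$. From $a_0=a_\ell$ we get $2\sum_ja_j\delta_j=-\sum_j\delta_j^2$. As $|\delta_j|\le g$,
\[
\|\tilde b\|^2-\|b\|^2=(\vartheta^{-2}-\vartheta^{-1})\sum_j\delta_j^2\le2\ell g^2=4\eta .
\]
The vector $b^1$ arises from $\tilde b$ by moving $\eta$ from the next-to-last coordinate to the last. The next-to-last coordinate of $\tilde b$ is $\beta=h-g+g/\vartheta\ge h$. Hence
\[
\|b^1\|^2-\|\tilde b\|^2=-2\eta(\beta-h+2)\le-4\eta ,
\]
and $\|b^1\|\le\|b\|$ follows.

Let $b_\perp\ne0$ and $b^1_\perp$ be the parts of $b$ and $b^1$ orthogonal to $\one$. The parts along $\one$ agree, so $\|b^1_\perp\|\le\|b_\perp\|$. Therefore
\[
M^1=\frac{\one\one^\top}{\ell+1}+\frac{b^1_\perp b_\perp^\top}{\|b_\perp\|^2}
\]
is admissible and satisfies $M^1b=b^1$.

\textbf{Step 4: the components.} Let $S_1,\dots,S_J\subset[n]$ be any sets of size $\lceil n/2\rceil$. Let $U_i$ be the map of Step 1 that uses $M_r^1$ if $i\in S_r$ and $M_r^0$ otherwise. Apply $U_i$ to $\xi^\star$. By downward induction on $r$, the carry entering block $r$ is $h_{r+1}-2$ for every $i$. The input of that block is thus the vector $b$ of Step 3. Its output, averaged over $i$, is
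\[
(1-\vartheta)b^0+\vartheta b^1=(a_{r,1},\dots,a_{r,\ell-1},\,h_{r+1},\,h_r-2).
\]
The first $\ell$ entries equal $\xi^\star_{I_r+1}$. The final carry is $h_1-2=\xi_1^\star-2$. With $e_1$ the first coordinate vector, we conclude that for every choice of the sets,
\begin{equation}\label{eq:fix}
\xi^\star=2e_1+\frac1n\sum_{i=1}^nU_i\xi^\star .
\end{equation}

\textbf{Step 5: the resisting oracle.} When the algorithm produces $x^t$, for $t\le N+1$, choose a unit vector $v_t$ orthogonal to $x^1,\dots,x^t$ and $v_1,\dots,v_{t-1}$. This is possible because $d\ge2N+2$. After query $r\ell$, choose $S_r$ to avoid the components used in the $\lfloor n/2\rfloor$ queries $(r-1)\ell+2,\dots,r\ell$. With $V=[v_1,\dots,v_{N+1}]$ and $\gamma=R/\|\xi^\star\|$, set
\[
\cT_ix=V(2\gamma e_1+U_iV^\top x).
\]

We check that answer $t$ is determined by the choices made up to that time. The vector $V^\top x^t$ vanishes in coordinates $t,\dots,N+1$. There are three kinds of blocks.
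\begin{itemize}
\item If $t\le(r-1)\ell+1$, block $r$ has zero input and zero carry. Its output is zero for either map.
\item If $(r-1)\ell+2\le t\le r\ell$, then $i_t\notin S_r$, so the map is $M_r^0$. Its last two inputs are zero, so it acts as the identity.
\item If $t>r\ell$, then $S_r$ is already known, and the block writes only to coordinates at most $r\ell+1\le t$.
\end{itemize}
The remaining coordinates are shifted by one. So the answer is a known combination of $v_1,\dots,v_t$, and the construction is consistent.

\textbf{Step 6: the residual.} Each $\cT_i$ is nonexpansive. By \eqref{eq:fix}, $\gamma V\xi^\star$ is a fixed point of $\cT$ of norm $R$. Since $\langle v_{N+1},\hat x\rangle=0$, identity \eqref{eq:sum} gives $\langle V\one,\cT\hat x-\hat x\rangle=2\gamma$. By \eqref{eq:short},
\[
\|\cT\hat x-\hat x\|\ge\frac{2\gamma}{\sqrt{N+1}}\ge\frac{2R}{\sqrt{(N+1)(N+1-G)}}\ge\frac{2R}{N+1-G/2}.\qedhere
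\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Let $N=N^\star(n,Q)$ and $v=\sqrt Q/n$. Since $\sqrt{Q/8}\ge6$, Proposition \ref{prop:rounds} gives both $N\ge n$ and $N\ge\frac n6\sqrt{Q/8}\ge n\sqrt Q/17$.

If $v\le1/34$, then $Q\le n\sqrt Q/34$. Hence $N-Q\ge n^2v/34\ge n^2\log(1+v)/34$.

Now let $v>1/34$. Proposition \ref{prop:block} gives
\[
N+1-Q\ge\frac{n^2}{480}\log\Big(1+\frac N{3n^2}\Big).
\]
In particular $N\ge Q-1\ge3Q/4$, so $N/(3n^2)\ge v^2/4\ge v/136$. By concavity, $\log(1+v/136)\ge\log(1+v)/136$. Since $480\cdot136<10^5$, the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rand}}\label{app:rand}
\begin{proof}
We add a flat region to the instance of \cite{park} and rotate it at random, as in \cite{woodworth}. Let $m=N+1<Q$ and $\kappa=R/\sqrt m$. Choose $\eta\in(0,\kappa/m]$ with $2R/m-2\eta\sqrt m>2R/Q$. Put
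\[
b=2\kappa-m\eta,\qquad \psi(a)=\min\{b,\max\{a-\eta,0\}\}.
\]
Let $\Pi$ be the projection onto the ball of radius $\varrho=b\sqrt m+2R$ about $0$. For a uniformly random orthonormal family $v_1,\dots,v_m$, let all components equal
\[
\cT x=\big(b-\psi(\langle v_m,\Pi x\rangle)\big)v_1+\sum_{j<m}\psi(\langle v_j,\Pi x\rangle)v_{j+1}.
\]
This map is nonexpansive and satisfies $\|\cT x\|\le b\sqrt m$. It fixes $\sum_j(\kappa-(j-1)\eta)v_j$, which has norm at most $R$.

Run the algorithm with the truncated answers $bv_1+\sum_{j<t}\psi(\langle v_j,\Pi x^t\rangle)v_{j+1}$. Then $x^t$ depends only on the algorithm's seed and on $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t+1$. By Chebyshev's inequality and a union bound, the event
\[
|\langle v_j,\Pi x^t\rangle|\le\eta\quad\mbox{for all }1\le t\le j\le m
\]
fails with probability at most $m^2\varrho^2/(\eta^2(d-m))$. This is at most $\delta$ for large $d$. On this event the truncated answers equal the true ones.

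Assume the event holds. If $\|\hat x\|>\varrho$, the residual exceeds $2R$. Otherwise $\Pi\hat x=\hat x$. Put $\xi_j=\langle v_j,\hat x\rangle$ and $r_j=|\langle v_j,\hat x-\cT\hat x\rangle|$. Then $\xi_1\ge b-r_1$ and $\xi_{j+1}\ge\min\{b,\xi_j\}-\eta-r_{j+1}$. By induction,
\[
\eta\ge\xi_m\ge b-(m-1)\eta-\sum_jr_j .
\]
The residual is thus at least $(b-m\eta)/\sqrt m=2R/m-2\eta\sqrt m>2R/Q$. The success probability averaged over the family $(v_j)$ is at most $\delta$, so the same holds for some fixed family.
\end{proof}

\end{document}
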